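# Potts neural networks with many states are nearest neighbour decoders up to their capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact retrieval in the Hebbian Potts network with $N$ neurons and $q$ states. We find the sharp storage capacity, for one pattern and for all patterns, whenever $q$ grows at most polynomially in $N$. For fixed large $q$ and every load below capacity, the basins of attraction are the Voronoi cells of the patterns, up to a boundary layer of width $O(N/\sqrt q)$. Moreover, the dynamics corrects every set of at most $(\frac{q-1}{2q}-e^{-q/1000})N$ errors, and no decoder can go beyond the fraction $\frac{q-1}{2q}$. For every fixed $q\ge2$, random errors are corrected in two steps.

## 1. Introduction

Kanter [8] extended the Hopfield model [6] to neurons with $q\ge 2$ states, or colours. An early rigorous capacity bound is due to Ferrari, Martínez and Picco [4]. The work closest to ours is that of Löwe and Vermet [13], who treat fixed $q$ and $M=cN/\log N$ patterns. They prove that $c=q(q-1)/4$ is the threshold for the stability of a given pattern, and that $c<q(q-1)/8$ suffices for the stability of all patterns. Below the first threshold, they show that a fraction $\varrho<1-1/q$ of random errors is removed in a number of steps depending on $\varrho$. For $q=2$ such results go back to [15], [1] and [2].

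Less is known about arbitrary errors and about growing $q$. For $q=2$, Komlós and Paturi [9] showed that any $0.024N$ errors are corrected in $O(\log\log N)$ steps. Large $q$ has been studied by the replica method [10] and by Chernoff estimates for one step [11]. The rigorous results of [5] and [14] concern related sparse networks with other learning rules, and deal with stability or a single step.

We now define the model. The patterns $\xi^1,\dots,\xi^M$, $M\ge2$, are independent and uniform on $[q]^N$, where $[q]=\{1,\dots,q\}$. For colours $a,a'$ and $\sigma\in[q]^N$ put
$$e_i^\mu(a)=\mathbf 1\{\xi_i^\mu=a\}-\frac1q,\qquad W_{ij}(a,a')=\sum_{\mu=1}^M e_i^\mu(a)e_j^\mu(a'),\qquad h_i(a;\sigma)=\sum_{j\ne i}W_{ij}(a,\sigma_j).$$
The parallel dynamics $T=(T_i)$ is
$$T_i(\sigma)=\arg\max_a\big(h_i(a;\sigma)+\theta W_{ii}(a,\sigma_i)\big),$$
with ties resolved in favour of the smallest colour. The choice $\theta=1$ is the model of [13] written in coordinates, and $\theta=0$ omits the self-couplings.

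Throughout, $2\le q=q(N)\le N^K$ for a constant $K$. **If $q=o(\log N)$, in particular if $q$ is fixed, both values of $\theta$ are allowed. Otherwise we take $\theta=0$.** The reason is that the self-coupling has size about $M/q$, which at capacity is no longer negligible when $q$ is of order $\log N$.

We address three questions.

1. How does the capacity depend on $q$ when $q$ may grow with $N$?
2. How many steps are needed to correct random errors?
3. Which configurations are attracted by a pattern, if they may be chosen with knowledge of all the patterns?

## 2. Results

We write "whp" for "with probability tending to one as $N\to\infty$", and $d$ for the Hamming distance. Define
$$M_{\rm one}=\begin{cases}\dfrac{q(q-1)N}{4\log (Nq)},& q\le N,\\[3mm] \dfrac{q(q-1)N}{2(\sqrt{\log N}+\sqrt{\log q})^2},& q\ge N,\end{cases}\qquad\qquad M_{\rm all}=\frac{q(q-1)N}{4\log(N^2q^3)}.$$
To treat one pattern and all patterns together, let $(R,M_*)$ stand for either $(1,M_{\rm one})$ or $(M,M_{\rm all})$. The parameters $c$ and $\delta$ below do not depend on $N$.

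**Theorem 2.1.**

1. *If $c<1$ and $M\le cM_*$, then $\mathbb P(\forall\mu\le R:T(\xi^\mu)=\xi^\mu)\to1$.*
2. *If $c>1$ and $M\sim cM_*$, then this probability tends to $0$.*

**Remark 2.2.** For fixed $q$ this recovers the threshold of [13]. It also shows that the constant $q(q-1)/8$, obtained there as a lower bound, is sharp. For $q=N^\gamma$ the constants change, and the capacity for one pattern has a transition at $\gamma=1$.

Next we consider random errors.

**Theorem 2.3.** *Let $c<1$, $\delta>0$ and $M\le c\min\{M_{\rm one},\,\delta^2q^2N/(2\log q)\}$. Let $y$ be uniform among the configurations at distance $\varrho N$ from $\xi^1$, where $\varrho\le1-1/q-\delta$. Then there is $k=k(c,\delta)$ such that whp $T^k(y)=\xi^1$. If $q=N^{o(1)}$, one can take $k=2$.*

Our main results concern arbitrary errors. Consider the balls and the shrunken Voronoi cells
$$\mathcal B^\mu(\varrho)=\{\sigma:d(\sigma,\xi^\mu)\le\varrho N\},\qquad \mathcal V^\mu(\delta)=\{\sigma:d(\sigma,\xi^\mu)\le d(\sigma,\xi^\nu)-\delta N\ \ \forall\nu\ne\mu\}.$$
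We say that $\xi^\mu$ *attracts* a set if $T^k(\sigma)=\xi^\mu$ for every $\sigma$ in the set and every $k\ge k_N$, where $k_N=O(\log\log N)$ is deterministic.

**Theorem 2.4.** *There are absolute constants $\varrho_1,C>0$ with the following property. Let $c<1$, $0<\delta\le1$ and $M\le\min\{cM_*,\,\delta^2q^2N/(C\log q)\}$. Then whp, for all $\mu\le R$:*

1. *$\xi^\mu$ attracts $\mathcal B^\mu(\varrho_1)$.*
2. *If $q\ge C/\delta^2$, then $\xi^\mu$ attracts $\mathcal V^\mu(\delta)$.*

For $q=N^{o(1)}$, the second term in the minimum is irrelevant in Theorems 2.3 and 2.4, so both hold up to the sharp capacity.

Two patterns are at distance $(1-1/q+o(1))N$. Hence balls of relative radius larger than $\frac{q-1}{2q}$ overlap, and no decoder can correct that many arbitrary errors. The Hebbian dynamics comes exponentially close to this limit.

**Theorem 2.5.** *There is an absolute constant $q_0$ such that for fixed $q\ge q_0$, $c<1$ and $M\le cM_*$, whp every $\xi^\mu$ with $\mu\le R$ attracts*
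$$\mathcal B^\mu\Big(\frac{q-1}{2q}-e^{-q/1000}\Big).$$

Some positive correction term is necessary.

**Proposition 2.6.** *For every fixed $q\ge2$ there are $M_0$ and $\varrho<\frac{q-1}{2q}$ such that, for $M_0\le M=o(N/\log N)$, the pattern $\xi^1$ attracts $\mathcal B^1(\varrho)$ with probability at most $1/2+o(1)$.*

**Remarks 2.7.**

1. Theorem 2.3 contains Theorem 2.6 of [13] and replaces its $k(\varrho)$ by $2$.
2. If $q\to\infty$ and $q=N^{o(1)}$, Theorem 2.4 gives every radius below $1/2$, which is optimal.
3. The constants $C$ and $q_0$ from our proofs are large, and we do not determine the worst-case radius for small $q$. For $q=N^\gamma$ we do not claim that the additional load restrictions in Theorems 2.3 and 2.4 are sharp.

## 3. Proofs

Put
$$\alpha=\frac{M\log N}{q^2N},\qquad B=\big(1+\sqrt{N/q}\big)\log^2N,\qquad w=\sqrt N\log N.$$
In all our statements $\alpha$ is bounded. If $M\le M_*$, then $\alpha\le1/4$ and $M\le q^2N/(2\log q)$.

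An event is *overwhelming* if its complement has probability smaller than every power of $1/N$, uniformly in the indices involved. Polynomially many such events may be intersected. By Bernstein's inequality, the following bounds are overwhelming for $i\ne j$ and $\mu\ne\nu$:
$$|W_{ij}(a,a')|\le w,\qquad \theta|W_{ii}(a,a')|=o(N),\qquad |d(\xi^\mu,\xi^\nu)-(1-\tfrac1q)N|\le B.\tag{1}$$
For the second one, use $|W_{ii}(a,a')|\le\sum_\mu|e_i^\mu(a)|=O(M/q+\log^2N)$.

**Lemma 3.1.** *Let $J\subset[N]$ and $\mathcal P\subset[M]$, and put $V_\nu(y)=\sum_{j\in J}e_j^\nu(y_j)$. Let $y,y'\in[q]^N$ and $a\in[q]$ be independent of $(\xi^\nu)_{\nu\in\mathcal P}$. With overwhelming probability, $|V_\nu(y)|\le B$ for all $\nu\in\mathcal P$, and*
$$\sum_{\nu\in\mathcal P}V_\nu(y)V_\nu(y')=\frac{|\mathcal P|}q\sum_{j\in J}\Big(\mathbf 1\{y_j=y_j'\}-\frac1q\Big)+O(qN^{3/2}\log^4N).\tag{2}$$
*Moreover, for $i\notin J$ and fixed $t>0$,*
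$$\mathbb P\Big(\Big|\sum_{\nu\in\mathcal P}e_i^\nu(a)V_\nu(y)\Big|\ge tN\Big)\le N^{-t^2/(2\alpha|J|/N+o(1))}.\tag{3}$$

*Proof.* The bound on $V_\nu$ is Bernstein's inequality. The main term in (2) is the mean. Truncating the summands at $B^2$ changes this mean by $o(1)$. The truncated summands are independent, with variance at most $B^2N/q$. With overwhelming probability their sum therefore deviates from its mean by at most $(\sqrt{MB^2N/q}+B^2)\log^2N$. This gives (2).

Now condition on the patterns restricted to $J$, and suppose these bounds hold. The sum in (3) has independent centred terms bounded by $B$. Its variance is at most $(\alpha|J|/N+o(1))N^2/\log N$. Since $BN=o(N^2/\log N)$, Bernstein's inequality gives (3). ∎

For the sharp thresholds we need joint tails. Read colours modulo $q$, and put $\tau^2=M|J|(q-1)/q^3$. Let $G_i^\mu$ be auxiliary independent $\mathcal N(0,\tau^2/q)$ variables. For $i\notin J$ and $0\le a<q$ set
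$$Y_{i,a}^\mu=\frac{1}{\tau\sqrt{2\log N}}\Big(\sum_{\nu\ne\mu}e_i^\nu(\xi_i^\mu+a)V_\nu(\xi^\mu)+G_i^\mu\Big).$$
The Gaussian term removes the correlation between colours and cancels in $Y_{i,a}^\mu-Y_{i,0}^\mu$. Let $\mathcal F_J$ be generated by the patterns restricted to $J$.

**Lemma 3.2.** *Suppose that $\alpha$ and $|J|/N$ are bounded away from zero. On an overwhelming event in $\mathcal F_J$, and conditionally on $\mathcal F_J$, any $n\le4$ of the $Y_{i,a}^\mu$ with the same $i$ and distinct pairs $(\mu,a)$ satisfy a large deviation principle in $\mathbb R^n$, with speed $\log N$ and rate function $\|x\|^2$. This is uniform in the indices and the conditioning.*

*Proof.* Take the event on which the first two bounds of Lemma 3.1 hold for all $(y,y')=(\xi^\mu,\xi^{\mu'})$ with $\mathcal P=[M]\setminus\{\mu,\mu'\}$. Condition also on $\xi_i^\mu$ for the at most four patterns involved. The terms with $\nu$ among these patterns contribute $O(B)$. The remaining sums for $(\mu,a)$ and $(\mu',a')$ have covariance
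$$\frac1q\Big(\mathbf 1\{\xi_i^\mu+a=\xi_i^{\mu'}+a'\}-\frac1q\Big)\sum_\nu V_\nu(\xi^\mu)V_\nu(\xi^{\mu'}).$$
Note that $\tau^2$ is of order $N^2/\log N$. By (2), the covariance is $\tau^2(\mathbf 1\{a=a'\}-1/q+o(1))$ if $\mu=\mu'$. If $\mu\ne\mu'$ it is $o(\tau^2)$, because $|V_{\mu'}(\xi^\mu)|\le B$. After adding the Gaussians, the covariance matrix is $\tau^2(\mathrm{Id}+o(1))$.

The non-Gaussian summands of $Y\log N$ are independent over $\nu$, centred and uniformly $o(1)$. Hence, for $t\in\mathbb R^n$,
$$\log\mathbb E\,e^{\langle t,Y\rangle\log N}=\big(\|t\|^2/4+o(1)\big)\log N.$$
The Gärtner–Ellis theorem [3, Theorem 2.3.6], applied along an arbitrary sequence of indices and conditionings, proves the claim. ∎

Define the *margin* of pattern $\mu$ at site $i$ by
$$\Delta_i^\mu=h_i(\xi_i^\mu;\xi^\mu)-\max_{a\ne\xi_i^\mu}h_i(a;\xi^\mu).$$

*Proof of Theorem 2.1.* For part 1 we prove two stronger statements, which are needed later. With $\kappa=(1-\sqrt c)/4$, whp
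$$\Delta_i^\mu\ge\kappa N\quad\text{for all } i \text{ and all }\mu\le R.\tag{4}$$
If also $M\le q^2N/(600\log q)$, then whp
$$\#\{(i,\mu):\mu\le R,\ \Delta_i^\mu<N/10\}\le N^{0.9}.\tag{5}$$
By (1), statement (4) implies part 1.

Passing to subsequences, assume that $\log q/\log N\to\gamma$ and $M/M_*\to c'$. Pattern $\mu$ itself contributes $(N-1)(1-1/q)$ to $\Delta_i^\mu$. If $c'=0$, then $\alpha\to0$, and (3) gives (4) and (5).

So let $c'>0$. Then $NR=N^{r+o(1)}$, with $r=1$ for one pattern and $r=2+2\gamma$ for all patterns. Put
$$b_*=\max\{x_0+x_1:\ x_0^2\le r,\ x_0^2+x_1^2\le r+\gamma\}=\begin{cases}\sqrt{2(r+\gamma)},&\gamma\le r,\\ \sqrt r+\sqrt\gamma,&\gamma\ge r.\end{cases}$$
For $J=[N]\setminus\{i\}$, the contribution of pattern $\mu$ in units of $\tau\sqrt{2\log N}$ tends to
$$b=\lim\Big(\frac{q(q-1)N}{2M\log N}\Big)^{1/2}=\frac{b_*}{\sqrt{c'}},$$
by the definition of $M_*$. Thus
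$$\Delta_i^\mu=(N-1)\Big(1-\frac1q\Big)\Big(1-\frac{\max_{a\ne0}(Y_{i,a}^\mu-Y_{i,0}^\mu)}{b+o(1)}\Big).\tag{6}$$

Fix $\eta>0$. By Lemma 3.2 and a union bound, whp
$$(Y_{i,0}^\mu)^2\le(1+\eta)r,\qquad (Y_{i,0}^\mu)^2+(Y_{i,a}^\mu)^2\le(1+\eta)(r+\gamma)$$
for all $i$, all $\mu\le R$ and all $a\ne0$. The maximum in (6) is then at most $b_*\sqrt{1+\eta}$. For small $\eta$ this gives (4).

If $\Delta_i^\mu<N/10$, the maximum in (6) is at least $0.8b-o(1)$. So the count in (5) has expectation at most $N^{r+\gamma-0.32b^2+o(1)}$. We have $b^2\ge2r$, and the additional assumption gives $b^2\ge150\gamma$. Hence
$$r+\gamma-0.32b^2\le0.4r-2\gamma\le0.8,$$
and Markov's inequality gives (5).

For part 2 we use conditional independence, in place of the negative association used in [12], [1] and [13]. Now $b<b_*$. Choose $x_0,x_1>0$ with
$$x_0^2<r,\qquad x_0^2+x_1^2<r+\gamma,\qquad x_0+x_1>b.$$
Let $I=\{1,\dots,\lfloor\eta N\rfloor\}$ and $J=[N]\setminus I$. For $i\in I$, let $S_i$ count the pairs $(\mu,a)$ with $\mu\le R$, $a\ne0$, $Y_{i,0}^\mu<-x_0$ and $Y_{i,a}^\mu>x_1$. Conditionally on $\mathcal F_J$, on the event of Lemma 3.2,
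$$\mathbb ES_i=RqN^{-x_0^2-x_1^2+o(1)},\qquad \mathbb ES_i^2\le N^{o(1)}\big(\mathbb ES_i+Rq^2N^{-x_0^2-2x_1^2}+(\mathbb ES_i)^2\big).$$
The three terms come from equal pairs, distinct pairs with the same $\mu$, and pairs with different $\mu$. By the Cauchy–Schwarz inequality,
$$\mathbb P(S_i>0\mid\mathcal F_J)\ge N^{-o(1)}\min\{RqN^{-x_0^2-x_1^2},\,RN^{-x_0^2},\,1\}\ge N^{-1+\epsilon}$$
for some $\epsilon>0$. The $S_i$ are conditionally independent, so whp $S_i>0$ for some $i\in I$.

By (3), whp the sites of $I\setminus\{i\}$ and the patterns $\nu\ne\mu$ contribute at most $C'\sqrt\eta N$ in absolute value to each $h_i(a;\xi^\mu)$, where $C'$ does not depend on $\eta$. Therefore whp some margin with $\mu\le R$ satisfies
$$\frac{\Delta_i^\mu}N\le\Big(1-\frac1q\Big)\Big(1-\sqrt{1-\eta}\,\frac{x_0+x_1}b\Big)+2C'\sqrt\eta+o(1).$$
For small $\eta$ this is negative and bounded away from zero. By (1), $T(\xi^\mu)\ne\xi^\mu$. ∎

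To treat arbitrary errors we need an estimate that survives a union bound over all configurations, even when $M\gg N$. A *test vector of order $k$* is a family $v=(v_j)_{j\le N}$ of functions $[q]\to[-1,1]$, at most $k$ of them nonzero. Each must have mean $0$ and variance at most $2/q$ under the uniform law. Examples of such functions are $\mathbf 1_a-1/q$ and $\mathbf 1_a-\mathbf 1_{a'}$. Put
$$Z_\nu(u,v)=\sum_{i\ne j}u_i(\xi_i^\nu)v_j(\xi_j^\nu).$$

**Lemma 3.3.** *There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. Let $u,v$ be test vectors of orders $l\le k$, and let $L\ge k/\sqrt q$. Let $\mathcal G\subset[q]^N$ be such that $|\sum_{j\in S}v_j(x_j)|\le L$ for all $x\in\mathcal G$ and $S\subset[N]$. Then, for $t>0$ and $0<\lambda\le c_0\min\{1,(\log q)/L\}$,*
$$\mathbb P\Big(\sum_{\nu:\,\xi^\nu\in\mathcal G}Z_\nu(u,v)\ge t+MN^2\,\mathbb P(\xi^1\notin\mathcal G)\Big)\le\exp\Big(-\lambda t+C_0M\lambda^2\frac{kl}{q^2}\Big).$$

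The factor $\log q$ in the range of $\lambda$ will pay for the entropy of the configurations.

*Proof.* Let $\psi(x)=e^x-1-x$ and $Z=Z_1(u,v)$. Since $\mathbb EZ=0$, we have $|\mathbb E[Z;\xi^1\in\mathcal G]|\le N^2\mathbb P(\xi^1\notin\mathcal G)$. By the exponential Chebyshev inequality it suffices to prove
$$\mathbb E[\psi(\lambda Z);\xi^1\in\mathcal G]\le C_0\lambda^2kl/q^2.\tag{7}$$

We use the standard decoupling argument (see [16, Section 6.1]). For a uniformly random $S\subset[N]$ put $U=\sum_{i\notin S}u_i(\xi_i^1)$ and $V=\sum_{j\in S}v_j(\xi_j^1)$. Then $Z=4\mathbb E_S[UV]$. As $\psi$ is convex and nonnegative, it is enough to bound $\mathbb E[\psi(4\lambda UV);|V|\le L]$ for fixed $S$. Now $U$ and $V$ are independent.

Bennett's bound $\mathbb Ee^{sU}\le\exp(\frac{2l}q\psi(|s|))$ and $\psi(|s|)\le s^2e^{|s|}/2$ give
$$\mathbb E_U\psi(4\lambda UV)\le Ae^A,\qquad A=\frac{16l}q\lambda^2V^2e^{4\lambda|V|}.$$
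Put $Q=\min\{V^2q/k,|V|\}$. On $\{|V|\le L\}$ we have $\lambda|V|\le c_0\log q$, and also $\lambda k\le c_0\sqrt q\log q$. Comparing $A$ with each of the two terms in $Q$ yields
$$A\le16c_0^2\,q^{4c_0-1/2}(\log q)^2\,Q.$$
Moreover $\lambda\le c_0\min\{1,\sqrt{q/k}\}$, because $\log q\le\sqrt k$ when $k>q$. Thus $\lambda|V|\le c_0(1+Q)$. For a small absolute $c_0$ it follows that $4\lambda|V|+A\le1+Q/100$. So (7) follows once we show
$$\mathbb E[V^2e^{Q/100}]=O(k/q).$$

If $k\le q$, use $V^2e^{|V|}\le2(\cosh(2V)-1)$ and Bennett's bound. If $k>q$, then $\mathbb EV^4=O(k^2/q^2)$, and Bernstein's inequality gives $\mathbb P(Q\ge s)\le2e^{-s/5}$. The Cauchy–Schwarz inequality finishes the proof. ∎

The next lemma uses a union bound over pairs of error sets, in the spirit of [9] and of [13, Lemma 3.2]. Here it is uniform in $q$.

**Lemma 3.4.** *Let $M\le M_*$. For each $\kappa>0$ there is $\varrho(\kappa)\in(0,1/4]$, depending only on $\kappa$, such that whp the following holds. For all $\mu$ and all $\sigma$ with $d(\sigma,\xi^\mu)=\rho N$ and $\rho\le\varrho(\kappa)$,*
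$$\#\{i:\Delta_i^\mu\ge\kappa N,\ T_i(\sigma)\ne\xi_i^\mu\}\le\rho^{3/2}N.$$

*Proof.* The case $\rho=0$ follows from (1). Let $k=\rho N\ge1$ and $l=\lceil\rho^{3/2}N\rceil\le k$. Consider test vectors $u,v$ of orders $l,k$ with entries of the form $\mathbf 1_a-\mathbf 1_{a'}$. There are at most $e^\Lambda$ such pairs, where $\Lambda=2k\log(eq^2/\rho)$.

Put $t=\kappa lN/2$ and $\lambda=3\Lambda/t$. Then
$$\lambda k\le12\kappa^{-1}\rho^{1/2}\log(eq^2/\rho).$$
In particular $\lambda=O(N^{-1/2}\log N)$. If $\varrho(\kappa)$ is small enough, then also $\lambda k\le\min\{c_0,\kappa/(6C_0)\}\log q$. Since $M\le q^2N/\log q$, this gives $C_0M\lambda^2kl/q^2\le\lambda t/3=\Lambda$.

Apply Lemma 3.3 with $L=k$ and $\mathcal G=[q]^N$. The probability that $\sum_\nu Z_\nu(u,v)\ge t$ for one of these pairs is at most $e^{-\Lambda}$. The sum of these bounds over $k\ge1$ tends to zero.

Suppose that the set in the lemma contains a set $I$ of $l$ sites. Take $u_i=\mathbf 1_{T_i(\sigma)}-\mathbf 1_{\xi_i^\mu}$ on $I$, $u_i=0$ elsewhere, and $v_j=\mathbf 1_{\sigma_j}-\mathbf 1_{\xi_j^\mu}$. Then
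$$\sum_\nu Z_\nu(u,v)=\sum_{i\in I}\Big(\big[h_i(T_i(\sigma);\sigma)-h_i(\xi_i^\mu;\sigma)\big]+\big[h_i(\xi_i^\mu;\xi^\mu)-h_i(T_i(\sigma);\xi^\mu)\big]\Big).$$
The first bracket is at least $-o(N)$ by (1), and the second is at least $\kappa N$. So the sum exceeds $t$, which has been excluded. The set therefore has at most $l-1<\rho^{3/2}N$ elements. ∎

*Proof of Theorem 2.3.* Condition on $(\xi^1,y)$. In the field $h_j(\cdot\,;y)$, pattern 1 favours $\xi_j^1$ over every other colour by at least $\delta N-1$. Let $X_j(a)$ be the contribution of the other patterns. Choose $\eta\in(0,\delta/3)$ with $(\delta-2\eta)^2>c\delta^2$. Call $j$ *safe* if
$$X_j(\xi_j^1)>-\eta N\qquad\text{and}\qquad\max_aX_j(a)<(\delta-2\eta)N.$$
On the event (1), the correct colour wins at a safe site by at least $\eta N/2$. We have $\alpha\le1/4$ and $2\alpha\log q\le c\delta^2\log N$. Hence (3) gives
$$\mathbb P(j\text{ unsafe})\le N^{-\eta^2/(2\alpha+o(1))}+qN^{-(\delta-2\eta)^2/(2\alpha+o(1))}\le N^{-2\beta}$$
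for some $\beta=\beta(c,\delta)\in(0,\eta^2/6)$. Thus whp at most $N^{1-\beta}$ sites are unsafe, and $d(T(y),\xi^1)\le N^{1-\beta}$. By (4) and Lemma 3.4, $T^k(y)=\xi^1$ as soon as $(3/2)^{k-1}\beta>1$.

Now let $q=N^{o(1)}$. If $\alpha\to0$, whp all sites are safe and we are done by (4). Passing to subsequences, we may therefore assume that $\alpha$ is bounded below, so that $M=N^{1+o(1)}$. We use a leave-one-out argument.

Put $f_j(a)=h_j(a;y)+\theta W_{jj}(a,y_j)$. Call $j$ *fragile* if the two largest values of $f_j$ differ by at most $2w$. On (1), fragile sites are unsafe.

Split the patterns $\nu\ge2$ into two halves. If $j$ is unsafe, one half contributes at least $\eta N/2$ in absolute value to some $X_j(a)$. By (3), this has probability at most $N^{-2\beta}$. For $a\ne a'$, the other half independently contributes to $f_j(a)-f_j(a')$ a sum of $N^{1+o(1)}$ i.i.d. terms
$$\big(e_j^\nu(a)-e_j^\nu(a')\big)\Big(\sum_{i\ne j}e_i^\nu(y_i)+\theta e_j^\nu(y_j)\Big).$$
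Each has variance $N^{1+o(1)}$ and third absolute moment at most $N^{3/2+o(1)}$. By the Berry–Esseen theorem, the sum lies in any given interval of length $4w$ with probability at most $N^{-1/2+o(1)}$. Summing over $a,a'$ and $j$, we see that whp at most $N^{1/2-\beta}$ sites are fragile.

For $j\ne i$, let $z_j^i$ be the smallest maximiser of $f_j(a)-W_{ji}(a,y_i)$, and put $z_i^i=\xi_i^1$. The configuration $z^i$ does not depend on $(\xi_i^\nu)_{\nu\ge2}$. On (1), it agrees with $T(y)$ at all non-fragile sites $j\ne i$, and with $\xi^1$ at all safe sites. Hence whp, for all $i$ and $a$,
$$|h_i(a;T(y))-h_i(a;z^i)|\le2wN^{1/2-\beta}=o(N),\qquad d(z^i,\xi^1)\le N^{1-\beta}.$$
Next,
$$h_i(a;z^i)-h_i(a;\xi^1)=\sum_\nu e_i^\nu(a)\chi_\nu,\qquad\chi_\nu=\sum_{j\ne i}\big(e_j^\nu(z_j^i)-e_j^\nu(\xi_j^1)\big).$$
Here $|\chi_1|\le N^{1-\beta}$. Each of the $q$ matrices $(e_j^\nu(a))_{\nu\ge2,\,j\le N}$ has independent, centred, bounded entries. Its operator norm is therefore $O(\sqrt{M+N})$ with overwhelming probability [16, Theorem 4.4.5]. So whp, for all $i$, the vector $\chi=(\chi_\nu)_{\nu\ge2}$ satisfies $\|\chi\|^2\le N^{2-\beta+o(1)}$.

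Since $\chi$ is independent of $(\xi_i^\nu)_{\nu\ge2}$, Hoeffding's inequality gives $|\sum_{\nu\ge2}e_i^\nu(a)\chi_\nu|\le\|\chi\|\log N$ with overwhelming probability. Altogether, whp $h_i(a;T(y))=h_i(a;\xi^1)+o(N)$ uniformly in $i$ and $a$. By (4) and (1), $T^2(y)=\xi^1$. ∎

From now on write
$$s_\nu=s_\nu(\sigma)=1-d(\sigma,\xi^\nu)/N,\qquad m_\nu=s_\nu-\frac1q=\frac1N\sum_je_j^\nu(\sigma_j),\qquad p_N=\frac1q+\frac BN.$$
By (1), two patterns agree in at most $p_NN$ sites. Bonferroni's inequality therefore gives, for any $\sigma$ and any $n$ distinct patterns,
$$s_{\nu_1}+\dots+s_{\nu_n}\le1+\binom n2p_N.\tag{8}$$

*Proof of Theorem 2.4.* Take $\varrho_1=\varrho(1/10)$ and $C\ge600$. By Lemma 3.4 and (5), one step turns a relative distance $\rho\le\varrho_1$ from $\xi^\mu$ into at most $\rho/2+N^{-0.1}$. After a bounded number of steps it is below $\varrho(\kappa)$, with $\kappa$ as in (4). From then on, each step replaces $\rho$ by at most $\rho^{3/2}$. This proves part 1.

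For part 2 we show that $T$ maps $\mathcal V^\mu(\delta)$ into $\mathcal B^\mu(\varrho_1)$. Put $\varepsilon=c_0\varrho_1\delta/30$. If the absolute constant $C$ is large enough, then for large $N$
$$\varepsilon\ge2/\sqrt q,\qquad p_N\le\varrho_1\varepsilon^2/5,\qquad C_0M\log q\le\varepsilon^2q^2N.\tag{9}$$
We treat the patterns in the list $\mathcal L(\sigma)=\{\nu:s_\nu(\sigma)>\varepsilon\}$ separately from the rest.

*Patterns in the list.* As in the Johnson bound of coding theory [7], the list is short. Indeed, $n=\lceil2/\varepsilon\rceil\le3/\varepsilon$ members would contradict (8) and (9). So $|\mathcal L(\sigma)|\le2/\varepsilon$. Call a site *clean* if the listed patterns have pairwise distinct colours there. At most $2p_NN/\varepsilon^2\le\varrho_1N/2$ sites are not clean.

*The other patterns.* Fix $\sigma$, let $v_j=\mathbf 1_{\sigma_j}-1/q$, and let $u$ have entries of the form $\mathbf 1_a-\mathbf 1_{a'}$. There are at most $q^{3N}$ such pairs $(u,v)$. Let $\mathcal G$ consist of the configurations that agree with $\sigma$ in at most $\varepsilon N$ sites. On $\mathcal G$, all partial sums of $v$ lie in $[-N/q,\varepsilon N]$. By Hoeffding's inequality, $\mathbb P(\xi^1\notin\mathcal G)\le e^{-\varepsilon^2N/2}$. Apply Lemma 3.3 with
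$$k=l=N,\qquad L=\varepsilon N,\qquad\lambda=\frac{c_0\log q}{\varepsilon N},\qquad t=\frac{5\varepsilon N^2}{c_0}.$$
By (9), the resulting probability bound is at most $q^{-4N}$. Hence whp, for all $\sigma$ and $u$,
$$\sum_{\nu\notin\mathcal L(\sigma)}Z_\nu(u,v)\le6\varepsilon N^2/c_0.\tag{10}$$

Now let $\sigma\in\mathcal V^\mu(\delta)$. Then $s_\mu\ge\delta$, so $\mu\in\mathcal L(\sigma)$. Let $i$ be clean and $a\ne\xi_i^\mu$. At most one listed pattern $\nu$ has colour $a$ at $i$. So the list contributes either $N(s_\mu-s_\nu)+O(1)$ or $N(s_\mu-1/q)+O(1)$ to $h_i(\xi_i^\mu;\sigma)-h_i(a;\sigma)$. Both are at least $3\delta N/4$.

Let $I$ be the set of clean sites with $T_i(\sigma)\ne\xi_i^\mu$. Take $u_i=\mathbf 1_{T_i(\sigma)}-\mathbf 1_{\xi_i^\mu}$ on $I$ and $u_i=0$ elsewhere. At each site of $I$, the unlisted patterns must make up this deficit up to $o(N)$. The left side of (10) is thus at least $|I|\delta N/2$. It follows that
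$$|I|\le\frac{12\varepsilon N}{c_0\delta}\le\frac{\varrho_1N}2.$$
Hence $T(\sigma)\in\mathcal B^\mu(\varrho_1)$, and part 1 applies. ∎

For Theorem 2.5 it remains to treat configurations almost halfway between two patterns. We show that the dynamics amplifies even an exponentially small lead. Put $g_0=e^{-q/1000}$.

**Lemma 3.5.** *Let $q$ be fixed and sufficiently large, and let $M\le M_*$. Then whp the following holds for all $\mu\ne\nu$ and all $\sigma$. If*
$$s_\mu+s_\nu\ge0.95\qquad\text{and}\qquad g:=s_\mu-s_\nu\in[g_0,0.01],$$
*then $s_\mu(T\sigma)+s_\nu(T\sigma)\ge0.95$ and $s_\mu(T\sigma)-s_\nu(T\sigma)\ge2g$.*

*Proof.* We start with two uniform estimates, both of which use $M=o(N)$.

First, whp $\|m(\sigma)\|\le2$ for all $\sigma$. Indeed, for a unit vector $x\in\mathbb R^M$,
$$\langle x,m(\sigma)\rangle\le\frac1N\sum_i\Big(\sum_a\Big(\sum_\nu x_\nu e_i^\nu(a)\Big)^2\Big)^{1/2}.$$
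The summands are i.i.d., have second moment $1-1/q$, and are sub-Gaussian with a constant depending only on $q$. So the right side exceeds $1$ with probability exponentially small in $N$. A union bound over a $\frac12$-net of size $5^M$ gives the claim.

Second, for $\zeta\in[q]^M$ put $H_a(\zeta)=\sum_\nu m_\nu(\mathbf 1\{\zeta_\nu=a\}-1/q)$. The colour $T_i(\sigma)$ maximises $H_a$ at the column $\zeta=(\xi_i^\nu)_\nu$, up to an error $O(M/N)$. To simplify notation, call the two patterns in the lemma $1$ and $2$. Consider the following subsets of $\{\zeta_1\ne\zeta_2\}$:
$$\begin{aligned}E_1&=\{H_{\zeta_1}>H_a+g/4\ \text{ for all }a\ne\zeta_1\},\\ E_2&=\{H_{\zeta_2}\ge H_a-g/4\ \text{ for all }a\},\\ E_3&=\{H_{\zeta_1}>H_a+g/4\ \text{ for all }a\notin\{\zeta_1,\zeta_2\}\}.\end{aligned}$$
Encode $\zeta$ by its indicators in $\mathbb R^{qM}$. Each $E_k$ is then a Boolean combination of a bounded number of half-spaces. As $m$, $g$ and the two patterns vary, these sets form a class of VC dimension $O(M)$.

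For $N$ i.i.d. samples and a class of VC dimension $D$, the maximal difference between frequencies and probabilities has expectation $O(\sqrt{D/N})$ [16, Theorem 8.3.23]. We apply this to the $N$ columns. Writing $P$ for the uniform law of $\zeta$, we obtain that whp, uniformly in $\sigma$ and the two patterns,
$$\begin{aligned}s_1(T\sigma)-s_2(T\sigma)&\ge P(E_1)-P(E_2)-o(1),\\ s_1(T\sigma)+s_2(T\sigma)&\ge P(E_3)-o(1).\end{aligned}\tag{11}$$

It remains to estimate these probabilities for a deterministic vector $m$ with $\|m\|\le2$. For large $q$, the hypotheses and (8) give
$$m_1=m_2+g,\qquad m_2\ge0.46,\qquad-1/q\le m_\nu\le0.06\quad(\nu\ge3).$$
By symmetry $P(E_k)=(1-1/q)P'(E_k)$, where $P'$ is $P$ conditioned on $\zeta_1=1$ and $\zeta_2=2$. Put
$$X_a=\sum_{\nu\ge3}m_\nu\big(\mathbf 1\{\zeta_\nu=a\}-1/q\big),\qquad X^*=\max_{a\ge3}X_a.$$
Up to a common constant, the scores $H_a$ are $X_1+m_1$, $X_2+m_2$, and $X_a$ for $a\ge3$.

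*The other colours rarely matter.* Let $F=\{X_1\ge-0.1,\ X_2\ge-0.1\}$. The summands of $-X_1$ are bounded above by $1/q$, and their total variance is at most $4/q$. The one-sided Bernstein inequality gives
$$P'(F^c)\le2e^{-q/1000}=2g_0.\tag{12}$$
Condition on the sets $\{\nu:\zeta_\nu=1\}$ and $\{\nu:\zeta_\nu=2\}$, which determine $X_1$ and $X_2$. The remaining $\zeta_\nu$ are independent and uniform on $q-2$ colours. Since $\sum_aX_a=0$, each $X_a$ with $a\ge3$ has conditional mean $-(X_1+X_2)/(q-2)$. On $F$ this is at most $0.01$. The centred summands of $X_a$ are bounded by $0.06$, with total variance at most $4/(q-2)$. By Bennett's inequality, on $F$,
$$P'(X^*>0.31\mid X_1,X_2)\le q\Big(\frac{4e}{0.06\cdot0.3\,(q-2)}\Big)^{5}\le0.01\tag{13}$$
for large $q$. Since $F\cap\{X^*\le0.31\}\subset E_3$, we get $P(E_3)\ge0.97$ for large $q$.

*Near ties are frequent.* Choose $p$ with $p(1-p)=1/q$. Then $X_1-X_2$ has the law of $A-A'$, where $A'$ is an independent copy of $A=\sum_{\nu\ge3}m_\nu\epsilon_\nu$, and the $\epsilon_\nu$ are independent Bernoulli$(p)$ variables. We have $\operatorname{Var}A\le4/q$. So with probability at least $3/4$, $A$ lies in a fixed interval of length $8/\sqrt q$.

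Cut this interval into pieces shorter than $g/2$. For large $q$, at most $1+16/(g\sqrt q)\le1/(50g)$ pieces are needed. The Cauchy–Schwarz inequality, applied to their probabilities, gives
$$P'(|X_1-X_2|<g/2)\ge(3/4)^2\cdot50g\ge28g.\tag{14}$$

*Near ties are won by the leading pattern.* Exchange colours $1$ and $2$ in the coordinates $\nu\ge3$. This preserves $P'$ and maps $E_2$ to
$$E_2'=\{X_1+m_2+g/4\ge\max(X_2+m_1,X^*)\}.$$
Since $m_1=m_2+g$, we have $E_2'\subset E_1$. Moreover,
$$E_1\setminus E_2'\ \supset\ F\cap\{|X_1-X_2|<g/2\}\cap\{X^*\le0.31\}.$$
By (12), (13) and (14),
$$P'(E_1)-P'(E_2)\ge0.99\,(28g-2g_0)\ge25g.$$
As $g\ge g_0$ and $g_0$ does not depend on $N$, the lemma follows from (11). ∎

*Proof of Theorem 2.5.* Take $q_0$ so large that Lemma 3.5 applies, and Theorem 2.4(2) applies with $\delta=0.01$. Let $\sigma\in\mathcal B^\mu(\frac{q-1}{2q}-g_0)$. Then $s_\mu\ge1/2$. By (1) and the triangle inequality, $s_\mu-s_\nu\ge2g_0-o(1)\ge g_0$ for all $\nu\ne\mu$.

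If $\sigma\in\mathcal V^\mu(0.01)$, we are done. Otherwise some $\nu$ satisfies the hypotheses of Lemma 3.5. After at most $q$ applications of that lemma, we reach a configuration with $s_\mu+s_\nu\ge0.95$ and $s_\mu-s_\nu>0.01$. By (8), it agrees with every third pattern in at most $0.06N$ sites. It therefore lies in $\mathcal V^\mu(0.01)$, and Theorem 2.4 applies. ∎

*Proof of Proposition 2.6.* We construct two configurations on opposite sides of the midpoint between $\xi^1$ and $\xi^2$ that have the same image under $T$.

Let $M_0=n+2$. For $\zeta\in[q]^{M_0}$ and $3\le\nu\le M_0$, put $\epsilon_\nu=\mathbf 1\{\zeta_\nu=\zeta_1\}-\mathbf 1\{\zeta_\nu=\zeta_2\}$. Let $|t|\le1/8$ and $t_\nu\in(0,1/(8n))$. Independently at each site $i$, with $\zeta=(\xi_i^\nu)_{\nu\le M_0}$, set $\sigma_i^t=\zeta_1$ with probability
$$\frac12+t+\frac14\operatorname{sgn}\Big(\sum_\nu\epsilon_\nu\Big)+\sum_\nu t_\nu\epsilon_\nu,$$
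and $\sigma_i^t=\zeta_2$ otherwise. By the law of large numbers, the overlaps $m_\nu(\sigma^t)$ converge in probability to
$$\bar m_{1,2}=\Big(1-\frac1q\Big)\Big(\frac12\pm t\Big),\qquad \bar m_\nu=\Big(1-\frac1q\Big)\Big(\frac{\mathbb E'|\sum_{\nu'}\epsilon_{\nu'}|}{4n}+\frac{2t_\nu}q\Big)\quad(3\le\nu\le M_0).$$
Here $\mathbb E'$ is the expectation given $\zeta_1\ne\zeta_2$.

Since $\mathbb E'|\sum\epsilon_\nu|\to\infty$ as $n\to\infty$, we can fix $n$ such that $\sum_{\nu\ge3}\bar m_\nu>q$ for all admissible $t_\nu$. Then choose the $t_\nu$ so that $1,\bar m_3,\dots,\bar m_{M_0}$ are linearly independent over $\mathbb Q$.

Let $t=0$. For every $\zeta$, the largest of the scores $\sum_{\nu\le M_0}\bar m_\nu\mathbf 1\{\zeta_\nu=a\}$ exceeds $1>\bar m_1+\bar m_2$. So every maximising colour receives a term with $\nu\ge3$. By linear independence, the maximiser is unique. There are finitely many $\zeta$, so there is $t_0>0$ such that all these maximisers remain the same, and unique, for $|t|\le t_0$.

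By (3) with $\alpha\to0$, the patterns $\nu>M_0$ change all fields by $o(N)$. Hence whp $T(\sigma^{t_0})=T(\sigma^{-t_0})$. Put $\varrho=(1-\frac1q)\frac{1-t_0}2$. Whp $\sigma^{t_0}\in\mathcal B^1(\varrho)$ and $\sigma^{-t_0}\in\mathcal B^2(\varrho)$. So whp $\xi^1$ and $\xi^2$ do not both attract their balls, and the claim follows by symmetry. ∎
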